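# Worst-Case Synaptic Dilution in Neural Networks for Sparsely Coded Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that stores a sparsely coded sequence by the covariance rule is known to lose capacity almost linearly when synapses are removed at random. Here the removed synapses are arbitrary, provided that they are chosen independently of the patterns. We work in the limit of large size followed by vanishing activity. With the best control of the thresholds, the normalized capacity of every connection graph is proved to equal its degeneracy divided by the number of neurons. We then find the exact worst-case capacity for a constant threshold, for a common adaptive threshold, and for individual adaptive thresholds. Removing a small fraction $\varepsilon$ of the synapses can cost fractions asymptotic to $\sqrt{8\varepsilon}$, $\sqrt{4\varepsilon}$ and $\sqrt{2\varepsilon}$ of the capacity, respectively. Below these capacities, the noiseless network recalls a fixed fraction of every pattern forever. Above them, a suitable cut ends recall within a bounded number of steps.

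---

Sparse coding allows a very simple learning rule to store many patterns. If a fraction $a\ll1$ of the neurons is active, mean-field theories give the covariance rule a capacity of order $1/(a|\ln a|)$ patterns per neuron [1, 2, 3], which agrees with Gardner's calculation for optimal synapses [4]. Kitano and Aoyagi [5] studied the corresponding network for sequences by statistical neurodynamics. They compared a uniform threshold, an inhibitory interaction, and a version of the self-control threshold of Dominguez and Bollé [6], and found nearly equal capacities. They also found that, for small $a$, the capacity is nearly proportional to the fraction of synapses that survive random dilution.

Much less is known about damage that is not random. Random dilution acts like synaptic noise [7], and rigorous capacity bounds for it exist in the Hopfield model [8]. For static, unbiased patterns, Komlós and Paturi [9] and Löwe and Vermet [10] treated more general graphs. Their results are sufficient conditions involving the spectrum of the graph, without sharp constants. Recently, robustness to adversarial connections was proved for specially designed limit cycles [11]. To our knowledge, no earlier work determines the capacity of an arbitrary graph, or the greatest harm that a given number of cuts can do.

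In this paper we settle both questions for the model of [5], in the sparse limit and for cuts independent of the patterns. The linear law cannot be extended to arbitrary cuts by any control based on the activity or the overlaps. It is replaced by a square-root law, and the three mechanisms of [5] then have different capacities. The cause is a cascade in which a few neurons drop out at each step and deprive others of their signal. The underlying graph notions are the classical ones of degeneracy [12] and bootstrap percolation [13]. Our union bound over sets of errors follows the approach of [9]. For the converse we reveal randomness only when a neuron fires, as is customary in percolation [14].

Consider $N$ neurons with states $S_i(t)\in\{0,1\}$ and a cycle of $P=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$, $\mu\in\mathbb Z/P\mathbb Z$. The entries $\xi_i^\mu$ are independent, equal to 1 with probability $a$ and to 0 otherwise. The synapses and the synchronous dynamics are

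$$J_{ij}=\frac1{a(1-a)N}\sum_\mu(\xi_i^{\mu+1}-a)(\xi_j^\mu-a),\tag{1}$$

$$S_i(t+1)=1\iff h_i(t):=\sum_jc_{ij}J_{ij}S_j(t)>\theta_i(t),\qquad S(0)=\xi^0.\tag{2}$$

The *mask* $c_{ij}\in\{0,1\}$, with $c_{ii}=0$, is fixed before the patterns are drawn. Its *damage* is the number of off-diagonal zeros divided by $N^2$. We measure the load by

$$\lambda=2\alpha aL,\qquad L=\ln(1/a).\tag{3}$$

The intact network will turn out to have capacity $\lambda=1$, so capacities expressed in $\lambda$ are normalized as in [5].

We identify a state or a pattern with its set of active neurons and write $[E]=|E|/(aN)$ for a set $E$. The overlap and the activity are

$$m(t)=\frac1{a(1-a)N}\sum_j(\xi_j^t-a)S_j(t),\qquad x(t)=[S(t)].\tag{4}$$

The neurons of $S(t)\cap\xi^t$ are called *hits*, so that $(1-a)m(t)=[S(t)\cap\xi^t]-ax(t)$. The activity that neuron $i$ receives from a set $E$ is

$$n_i(E)=\frac1{aN}\sum_{j\in E}c_{ij}^2,\qquad n_i(t)=n_i(S(t)).\tag{5}$$

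The square matters only when we allow real $c_{ij}$, which we do in one of the converse statements.

Call $(\xi_i^\mu)_\mu$ the *record* of neuron $i$. The *history* at time $t$ consists of $S(0),\dots,S(t)$ and the records of all neurons that have fired so far. A *control* is any rule that computes the thresholds $\theta_i(t)$ from the parameters, the mask and the history. It may therefore use all past states and their overlaps with all patterns.

We distinguish three nested classes of controls. In each we single out one rule, with a small constant margin $\kappa>0$:

$$\begin{array}{lll}
\text{(U)}&\theta_i(t)\text{ independent of }i\text{ and }t,&\theta=\sqrt\lambda+\kappa;\\[2pt]
\text{(G)}&\theta_i(t)\text{ independent of }i,&\theta(t)=\sqrt{\lambda x(t)}+\kappa;\\[2pt]
\text{(I)}&\text{all controls},&\theta_i(t)=\tfrac12\bigl(\lambda+n_i(t)\bigr)+\kappa.
\end{array}\tag{6}$$

Apart from the margin, the second rule is the self-control threshold of [5]. The third amounts to replacing $J_{ij}$ by $J_{ij}-1/(2aN)$ and using a constant threshold. It is thus the inhibitory interaction of [5], with the inhibitory part of a synapse removed whenever the synapse is cut.

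Throughout, $\lambda>0$ is fixed. A statement holds *in the sparse limit* if, for every sufficiently small fixed $a$, its probability tends to one as $N\to\infty$. All such statements below are uniform over the masks and controls concerned. The symbol $o(1)$ refers to $N\to\infty$.

We use a strong notion of success and a strong notion of failure.

- The network *recalls* if, for every $\delta>0$, in the sparse limit we have $m(t)\ge\lambda$ and $[S(t)\setminus\xi^t]\le\delta$ for **all** $t\ge0$.
- The network *fails* if there is a constant $K$ such that, for every $m_0>0$ and $X<\infty$, in the sparse limit some $t\le K$ has $m(t)<m_0$ or $x(t)>X$.

We begin by separating the field into the contributions of the patterns. The field produced by a set $E$ is

$$h_i(E)=\sum_\nu(\xi_i^{\nu+1}-a)\,y_i^\nu(E),\qquad y_i^\nu(E)=\frac1{a(1-a)N}\sum_{j\in E}c_{ij}(\xi_j^\nu-a).\tag{7}$$

For fixed $E$, condition on the records of its neurons. The fields $h_i(E)$, $i\notin E$, are then independent. Each is a sum of independent centered terms, with variance $v_i(E)=a(1-a)\sum_\nu y_i^\nu(E)^2$.

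The largest singular value of a $P\times N$ matrix of i.i.d. standardized entries with finite fourth moment is $(1+o(1))(\sqrt P+\sqrt N)$ in probability, when $P/N$ converges to a positive limit [15]. Hence, with probability tending to one,

$$v_i(E)\le\Bigl(1+\frac2{\sqrt\alpha}\Bigr)^2\frac{\lambda n_i(E)}{2L}\le\frac{\lambda n_i(E)}L\quad\text{for all }i,E.\tag{8}$$

The second inequality uses that $\alpha\to\infty$ as $a\to0$. Hoeffding's inequality also gives

$$[\xi^\mu\cap\xi^\nu]\le2a\quad(\mu\ne\nu),\qquad[\xi^\mu\cap B]=|B|/N+o(1),\tag{9}$$

simultaneously for all patterns and all $B$ in any family of polynomially many sets fixed in advance.

Our first estimate holds for all states with few false spikes at once. It can therefore be iterated indefinitely, whatever correlations develop between the state and the patterns.

**Lemma 1.** *Let $\eta>0$ and let $\delta>0$ be sufficiently small. In the sparse limit, for every $\mu$ and every $S$ with $[S\setminus\xi^\mu]\le\delta$, all but $\delta aN$ neurons satisfy*

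$$h_i(S)\ge n_i(S)-\eta\ \ \text{if }i\in\xi^{\mu+1},\qquad h_i(S)\le\sqrt{\lambda n_i(S)}+\eta\ \ \text{if }i\notin\xi^{\mu+1}.\tag{10}$$

*Proof.* Constants $C$ depend only on $\lambda$. A sum $Y$ of independent centered terms bounded by $b$, with variance $v$, satisfies

$$\mathbb Ee^{sY}\le\exp\bigl(\tfrac12s^2v\,e^{|s|b}\bigr).\tag{11}$$

We also have $|y_i^\nu(E)|\le[E\cap\xi^\nu]+2a[E]$. Whenever we condition on the records of a set, the bounds on $b$ and $v$ that we use are properties of those records. We apply (11) only when these bounds hold, and (8) and (9) ensure that they always do.

We first treat the false spikes. We claim that

$$\sum_{i\in F}|h_i(E)|\le C\sqrt\delta\cdot\delta aN\quad\text{whenever }[E],[F]\le\delta.\tag{12}$$

Suppose first that $E$ and $F$ are disjoint. Call $\nu$ heavy if $[E\cap\xi^\nu]>\delta/L$. By (9) and inclusion–exclusion, any $k\le2L+1$ distinct patterns satisfy

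$$\sum_\nu[E\cap\xi^\nu]\le\delta+k^2a\le2\delta.$$

So there are fewer than $2L$ heavy indices, and together they contribute at most $3\delta$ to $|h_i(E)|$.

The remaining terms of (7) are bounded by $2\delta/L$ and have total variance at most $\lambda\delta/L$. Sum them over $i\in F$ with a prescribed sign for each $i$, and take $s=L/\sqrt\delta$. By (11), the exponential moment is at most $e^{CL\delta aN}$. There are at most $e^{3L\delta aN}$ choices of $E$, $F$ and the signs. Markov's inequality and a union bound give (12) for disjoint sets.

For general $E$ and $F$, let $B$ be a uniformly random set of neurons. Since $c_{ii}=0$, for any signs $\sigma_i$ we have

$$\sum_{i\in F}\sigma_ih_i(E)=4\,\mathbb E_B\sum_{i\in F\cap B}\sigma_ih_i(E\setminus B).\tag{13}$$

This proves (12). It follows that, for every $E$ with $[E]\le\delta$, at most $\delta aN/3$ neurons have $|h_i(E)|>3C\sqrt\delta$.

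We next treat the correct spikes. Fix $\mu$ and condition on $\xi^\mu$ and $\xi^{\mu+1}$, each of size at most $2aN$. For $T\subset\xi^\mu$ we have $y_i^\mu(T)=n_i(T)\le2$, and $|y_i^\nu(T)|\le6a$ for $\nu\ne\mu$. Thus

$$h_i(T)=\xi_i^{\mu+1}n_i(T)+z_i(T)+O(a),\tag{14}$$

where $z_i(T)$ is the part of (7) with $\nu\ne\mu-1,\mu$.

Put $V=\xi^\mu\cup\xi^{\mu+1}$. There are at most $6^{4aN}$ choices of $T$, of $F\subset V$ and of signs on $F$. Apply (11) with $s=\sqrt L$ for disjoint $T$ and $F$, and then apply (13) to $z$. Outside an event of probability $e^{-aN}$, we obtain

$$\sum_{i\in V}|z_i(T)|\le CaN/\sqrt L\quad\text{for all }T\subset\xi^\mu.$$

For small $a$, at most $\delta aN/3$ neurons of $V$ therefore have $|z_i(T)|>\eta/3$.

For $i\notin V$, put $w=\sqrt{\lambda n_i(T)}+\eta/3$ and $s=2L/w$. Since $n_i(T)\le2$ and $aL\to0$, (8) gives

$$v_i(T)\,e^{6as}\le(1-\chi)\frac{w^2}{2L}$$

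for small $a$, with some $\chi=\chi(\lambda,\eta)>0$. By (11),

$$\Pr\bigl(z_i(T)>w\bigr)\le e^{-2L+(1-\chi)L}=a^{1+\chi}.$$

These events are conditionally independent. The probability that $\delta aN/3$ or more of them occur is at most $(3ea^\chi/\delta)^{\delta aN/3}\le e^{-3aN}$. This permits a union bound over the at most $2^{2aN}$ sets $T$. Both exceptional probabilities can then be summed over the $P$ values of $\mu$.

Finally, take $T=S\cap\xi^\mu$ and $E=S\setminus\xi^\mu$. Then $0\le n_i(S)-n_i(T)\le\delta$. If $3C\sqrt\delta+\delta\le\eta/3$, then (10) holds outside the three exceptional sets. ∎

For the converse we must allow many false spikes and arbitrary thresholds. Fix $0<\gamma<\min(1/2,\sqrt\lambda/4)$, and call neuron $i$ *low* at time $t$ if

$$\theta_i(t)<(1-\gamma)\sqrt{\lambda n_i(t)}.$$

The signal that it receives from pattern $\nu$ is

$$r_i^\nu(t)=\frac1{aN}\sum_{j\in S(t)\cap\xi^\nu}c_{ij}.$$

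**Lemma 2.** *Allow the $c_{ij}$ to be real numbers independent of the patterns, with $c_{ii}=0$. Fix $K$, $X$ and $\delta>0$, and use any control. In the sparse limit, the following hold for every $t<K$ such that $x(0),\dots,x(t+1)\le X$.*

*(a) At most $\delta N$ neurons are low at time $t$.*

*(b) All but $\delta aN$ neurons of $\xi^{t+1}$ are not low at time $t$ and satisfy $|h_i(t)-r_i^t(t)|\le\gamma\sqrt{n_i(t)}$.*

*Proof.* Constants $C$ may now depend on $\lambda,\gamma,K,X$. We first show that almost all of the expected variance in (7) comes from small terms.

For fixed $i$ and $E$ with $n_i(E)>0$, let $Y_\nu$ be $y_i^\nu(E)$ divided by its standard deviation. The $Y_\nu$ are i.i.d., with $\mathbb EY_\nu^4\le2/a$ for small $a$. Put $D=2/\sqrt{a\gamma}$. Then $Y_\nu^2\mathbf 1\{|Y_\nu|\le D\}$ has mean at least $1-\gamma/2$ and second moment at most $2/a$. Chernoff's bound, with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, shows that

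$$\sum_\nu Y_\nu^2\,\mathbf 1\{|Y_\nu|\le D\}\ge(1-\gamma)P\tag{15}$$

fails with probability at most $e^{-\gamma^2aP/16}$. Here $aP\sim\lambda N/(2L)$, whereas there are at most $Ne^{2XaLN}$ pairs $(i,E)$ with $[E]\le X$. So (15) holds for all such pairs in the sparse limit.

We stop the process if $x(t)>X$, or if (8) or (15) fails for $E=S(t)$. This decision depends only on the history.

Given an unstopped history, evaluate (7) for $E=S(t)$ using a new, independent record in place of that of neuron $i$. Write $\Pr_0$ for the resulting probabilities. We need three facts.

(i) *A neuron that is not low fires with $\Pr_0\le4/L$.* This follows from (8) and Chebyshev's inequality.

(ii) *A low neuron fires with $\Pr_0\ge a^{1-\gamma/2}$.* If $n_i(t)=0$, its threshold is negative and it fires surely. Otherwise, the terms with $|Y_\nu|\le D$ have total variance at least $(1-\gamma-o(1))\lambda n_i(t)/(2L)$. By the Berry–Esseen theorem, their standardized sum is uniformly close to a standard Gaussian as $N\to\infty$. The sum of the other terms is independent of them, and is at least $-2\sqrt{\lambda n_i(t)/L}$ with probability at least $3/4$. The firing probability is therefore at least $3/4$ of the Gaussian tail at $\sqrt{2(1-\gamma)L}+C$, less $o(1)$. That tail is $a^{1-\gamma}e^{-O(\sqrt L)}$.

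(iii) *For every $\nu$,*

$$\Pr\nolimits_0\Bigl(\xi_i^{\nu+1}=1,\ |h_i(t)-r_i^\nu(t)|>\gamma\sqrt{n_i(t)}\Bigr)\le Ca/L.\tag{16}$$

Indeed, given $\xi_i^{\nu+1}=1$, the mean field is $(1-a)y_i^\nu(S(t))$. By Cauchy–Schwarz, this differs from $r_i^\nu(t)$ by at most $a\sqrt{Xn_i(t)}$. Chebyshev's inequality gives (16).

We now transfer these facts to the actual records. Let $W_t=S(0)\cup\dots\cup S(t)$. For $i\notin W_t$, let $A_{i,t}$ be the set of records with which neuron $i$ would have stayed silent at times $0,\dots,t$. By (7), this set is determined by the history. A given history occurs exactly when the records in $W_t$ have their prescribed values and every other record lies in its set $A_{i,t}$. Consequently, given the history, the records outside $W_t$ are independent, with laws $\Pr_0(\,\cdot\mid A_{i,t})$. By Hoeffding's inequality, each of the finitely many counts used below is within $o(N)$ of its conditional mean, with probability tending to one.

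For $i\notin W_s$, let $q_{i,s}$ be the probability that $i$ fires at time $s+1$, given the history at time $s$. If $i\notin W_t$ is low at time $t$, then (ii) gives

$$(1-a)\prod_{s\le t}(1-q_{i,s})=\Pr\nolimits_0(A_{i,t+1})\le1-a^{1-\gamma/2}.$$

Hence $\sum_{s\le t}q_{i,s}\ge a^{1-\gamma/2}/2$. On the other hand,

$$\sum_{s\le t}\ \sum_{i\notin W_s}q_{i,s}\le|W_{t+1}|+o(N)\le(K+1)XaN+o(N).$$

So at most $Ca^{\gamma/2}N\le N/L$ neurons are low, including those in $W_t$. This proves (a).

Call a neuron *fresh* at time $t$ if it is outside $W_t$ and was not low at any earlier time. By (i), a fresh neuron has $\Pr_0(A_{i,t})\ge1-a-4K/L\ge1/2$. Its conditional probabilities are therefore at most twice those under $\Pr_0$. Let $V_t$ be the set of neurons that are not fresh. We show by induction that

$$[V_t\cap\xi^\nu]\le C/L\qquad(t<\nu\le K),\tag{17}$$

where $C$ may grow at each of the at most $K$ steps. For $t=0$ this is (9).

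Assume (17), and let $t\le\nu<K$. Discard from $\xi^{\nu+1}$ the neurons of $V_t$, the fresh neurons that are low at time $t$, and the fresh neurons for which the event in (16) occurs. Each group has size at most $CaN/L$. For the second group, this holds because there are at most $N/L$ candidates, each lying in $\xi^{\nu+1}$ with conditional probability at most $2a$. The case $\nu=t$ gives (b).

If $\nu>t$, then $S(t)\subset V_t$ and Cauchy–Schwarz give $|r_i^\nu(t)|\le\sqrt{Cn_i(t)/L}$. A neuron of $\xi^{\nu+1}$ that was not discarded thus has

$$h_i(t)\le\bigl(\gamma+\sqrt{C/L}\bigr)\sqrt{n_i(t)}\le\theta_i(t).$$

It stays silent and remains fresh. This proves (17) at time $t+1$. ∎

Let $k_i(t)$ be the number of hits $j$ at time $t$ with $c_{ij}\ne0$, divided by $aN$. Define $\lambda_1$ by $\sqrt{\lambda_1}=(1-\gamma)\sqrt\lambda-\gamma$. By (b), all but $\delta aN$ hits at time $t+1$ have $r_i^t(t)>\sqrt{\lambda_1n_i(t)}$. Since $r_i^t(t)^2\le n_i(t)k_i(t)$, they satisfy

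$$k_i(t)>\lambda_1.\tag{18}$$

As $\gamma\to0$ we have $\lambda_1\to\lambda$. In effect, a neuron can take part in recall only if it receives synapses from about $\lambda N$ others that also take part.

Consequently, the capacity is governed by the normalized degeneracy of the connection graph,

$$d=\frac1N\max_{R\ne\emptyset}\ \min_{i\in R}\ \#\{j\in R:c_{ij}\ne0\}.\tag{19}$$

Equivalently, $dN$ is the least integer for which the neurons can be numbered so that each has at most $dN$ inputs from earlier ones. To obtain such a numbering, repeatedly place last a neuron with the fewest inputs from those remaining. For the reverse implication, consider the last neuron of $R$.

**Theorem 1.** *Fix $\lambda>0$ and $d_0\ge0$, and let the mask be independent of the patterns.*

*(i) If $d\ge d_0>\lambda$, the network recalls under the third rule of (6), for any $0<\kappa<(d_0-\lambda)/2$.*

*(ii) If $d\le d_0<\lambda$, the network fails under every control. This remains true if the surviving synapses are multiplied by arbitrary real factors independent of the patterns.*

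*Proof.* For (i), take $R$ attaining (19), so that $|R|\ge d_0N$. Choose $\eta$ small and then $\delta$ small. We show that

$$[S(t)\setminus\xi^t]\le\delta,\qquad[(\xi^t\cap R)\setminus S(t)]\le\delta\tag{20}$$

for all $t$. This holds at $t=0$. If it holds at time $t$, then (9) gives $n_i(t)\ge d_0-2\delta$ for $i\in R$, and hence $n_i(t)-\eta>\theta_i(t)$. For every $i$ we also have $\sqrt{\lambda n_i(t)}+\eta<\theta_i(t)$, by the inequality between the arithmetic and geometric means. Lemma 1 now gives (20) at time $t+1$. Finally, (20) implies $m(t)\ge|R|/N-2\delta-O(a)\ge\lambda$.

For (ii), number the neurons as above. Choose $\gamma$ so that $\lambda_1>d_0$, and put

$$\beta=(\lambda_1-d_0)/3,\qquad K=\lceil1/\beta\rceil,\qquad\delta=\min(\beta,m_0/3).$$

Suppose that $x(t)\le X$ for all $t\le K$. We claim that all but $\delta aN$ hits at time $t$ have index at most $(1-t\beta)N$. This is trivial at $t=0$. If it holds at time $t$, then (9) shows that every $i>(1-(t+1)\beta)N$ has

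$$k_i(t)\le d_0+\beta+\delta+o(1)<\lambda_1.$$

By (18), the claim follows at time $t+1$. At time $K$ there are at most $\delta aN$ hits, so $m(K)<m_0$. ∎

Next we determine how much damage each class of controls can withstand. For $0<\lambda<1$, put

$$f_{\rm U}(u)=\sqrt\lambda,\qquad f_{\rm G}(u)=\sqrt{\lambda u},\qquad f_{\rm I}(u)=\lambda.$$

In each case let $g(u)=\max(u-f(u),0)$ and $\varepsilon_*(\lambda)=\int_0^1g(u)\,du$. The function $g$ is nondecreasing and 1-Lipschitz, and vanishes on $[0,\lambda]$. The three values of $\varepsilon_*$ are

$$\varepsilon_{\rm U}=\frac{(1-\sqrt\lambda)^2}2,\qquad\varepsilon_{\rm G}=\frac12-\frac23\sqrt\lambda+\frac{\lambda^2}6,\qquad\varepsilon_{\rm I}=\frac{(1-\lambda)^2}2.\tag{21}$$

**Theorem 2.** *Fix $0<\lambda<1$ and one of the classes (U), (G), (I). Masks take values in $\{0,1\}$ and are independent of the patterns.*

*(i) If $\varepsilon<\varepsilon_*(\lambda)$ and $\kappa>0$ is small enough in terms of $\lambda$ and $\varepsilon$, the corresponding rule of (6) recalls for every mask of damage at most $\varepsilon$.*

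*(ii) If $\varepsilon>\varepsilon_*(\lambda)$, there is a mask of damage at most $\varepsilon$ for which every control in the class fails.*

*Proof of (i).* In the numbering associated with (19), neuron $k$ has lost at least $k-1-dN$ inputs. The damage is therefore at least $(1-d)^2/2-O(1/N)$. Thus $d\ge1-\sqrt{2\varepsilon}-o(1)$, and Theorem 1 settles class (I).

For (U) and (G), let $\Delta=\varepsilon_*-\varepsilon$ and $0<\kappa<\Delta$. Let $\ell_iN$ be the number of inputs lost by neuron $i$, and number the neurons so that $\ell_1\le\dots\le\ell_N$. Since

$$\frac1N\sum_k\bigl(g(k/N)-\ell_k\bigr)\ge\Delta,$$

some $u=k/N$ satisfies $\ell_k\le g(u)-\Delta$. In particular $u\ge\lambda+\Delta$. We prove (20) for $R=\{1,\dots,k\}$, with $\eta$ and $\delta$ small compared with $\kappa$ and $\Delta-\kappa$.

Assume (20) at time $t$, and write $x=x(t)$. By (9), $u-2\delta\le x\le1+2\delta$. Hence $g(x)\ge g(u)-2\delta>0$, so that $x-g(x)=f(x)$. For $i\in R$, (9) gives

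$$n_i(t)\ge x-\ell_i-2\delta\ge x-g(x)+\Delta-4\delta=f(x)+\Delta-4\delta>\theta(t)+\eta.$$

For every $i$, we have $\sqrt{\lambda n_i(t)}\le\sqrt{\lambda x}\le f(x)+\delta<\theta(t)-\eta$. Lemma 1 gives (20) at time $t+1$, and recall follows as before.

*Proof of (ii).* Choose $0<\lambda_0<\lambda$ with $\varepsilon_*(\lambda_0)<\varepsilon$. Let $f_0$ and $g_0$ be the functions belonging to $\lambda_0$. For $i\ne j$, define the mask by

$$c_{ij}=0\iff j/N\le g_0(i/N).\tag{22}$$

Its damage tends to $\varepsilon_*(\lambda_0)$. In class (I), each neuron has at most $\lambda_0N$ inputs from earlier ones, so Theorem 1 applies.

In classes (U) and (G), put $u_0=\sqrt{\lambda_0}$ and $u_0=\lambda_0$, respectively. Then $g_0$ vanishes on $[0,u_0]$ and has slope between $1/2$ and $1$ on $[u_0,1]$. Set

$$\beta=\tfrac12\bigl(\sqrt\lambda-\sqrt{\lambda_0}\bigr)\sqrt{\lambda_0},\qquad K=\lceil1/\beta\rceil+2.$$

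Define error bounds by

$$e_0=0,\qquad\omega_t=e_t+2\gamma\sqrt X,\qquad e_{t+1}=4\omega_t+2\delta.$$

For $t\le K$ they can be made as small as we wish by the choice of $\gamma$ and $\delta$. Take also $\delta\le m_0/3$, and suppose that $x(t)\le X$ for all $t\le K$.

Assume that, for some $\rho_t\in[u_0,1]$, the set of hits at time $t$ differs from $\{i\in\xi^t:i\le\rho_tN\}$ in at most $e_taN$ neurons. This holds initially with $\rho_0=1$.

The silent neurons among the first $u_0N$ have $n_i(t)=x(t)$. By Lemma 2(a) they are not all low, so $\theta(t)\ge(1-\gamma)\sqrt{\lambda x(t)}$. In class (G) we combine this with $x(t)\ge\rho_t-e_t-o(1)$. In class (U) we apply it at time zero. Since $f-f_0\ge2\beta$ on $[u_0,1]$, both cases give

$$\theta(t)\ge f_0(\rho_t)+\beta.\tag{23}$$

By Lemma 2(b) and (9), all but $\delta aN$ neurons $i=uN$ of $\xi^{t+1}$ satisfy

$$\bigl|h_i(t)-\max(\rho_t-g_0(u),0)\bigr|<\omega_t.\tag{24}$$

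Suppose first that $\theta(t)<\rho_t-\omega_t$. Define $\rho_{t+1}>u_0$ by $g_0(\rho_{t+1})=\rho_t-\theta(t)$. By (23), this value is at most $g_0(\rho_t)-\beta$, so $\rho_{t+1}\le\rho_t-\beta$. A neuron satisfying (24) fires if $u<\rho_{t+1}-2\omega_t$, and stays silent if $u>\rho_{t+1}+2\omega_t$. Our assumption therefore holds at time $t+1$.

This can happen at most $1/\beta$ times in succession. Hence at some $t\le K-2$ we have $\theta(t)\ge\rho_t-\omega_t$. A neuron satisfying (24) can then fire only if $g_0(u)<2\omega_t$, which forces $u<u_0+4\omega_t$. So there are at most $(u_0+e_{t+1})aN$ hits at time $t+1$.

These hits are too few to produce new ones. In class (G), all but $\delta aN$ hits at time $t+2$ would need $k_i(t+1)>\lambda_1$, by (18). In class (U), they would need $k_i(t+1)>\theta-\gamma\sqrt X\ge u_0+\beta-\gamma\sqrt X$, by Lemma 2(b) and (23). For small $\gamma$ and $\delta$, both bounds exceed $u_0+e_{t+1}$. There are therefore at most $\delta aN$ hits at time $t+2$, and $m(t+2)<m_0$. ∎

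We can now compare the worst case with random dilution. If each synapse survives independently with probability $c=1-\varepsilon$, every neuron keeps $(c+o(1))N$ inputs, so $d=c+o(1)$. By Theorem 1, every control fails for $\lambda>c$. For $\lambda<c$, take any constant threshold strictly between $\sqrt{\lambda c}$ and $c$, and let $R$ be the whole network. Then (20) implies $|n_i(t)-c|\le2\delta$, so Lemma 1 preserves (20). The capacity is thus $c$ in all three classes, which confirms in the sparse limit the linear law observed in [5].

Inverting (21) gives the following normalized capacities.

| fraction cut $\varepsilon$ | random cut | worst cut, (I) | worst cut, (G) | worst cut, (U) |
|---|---|---|---|---|
| $\varepsilon\to0$ (leading correction) | $1-\varepsilon$ | $1-\sqrt{2\varepsilon}$ | $1-\sqrt{4\varepsilon}$ | $1-\sqrt{8\varepsilon}$ |
| 0.01 | 0.99 | 0.859 | 0.804 | 0.737 |
| 0.10 | 0.90 | 0.553 | 0.413 | 0.306 |
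| 0.25 | 0.75 | 0.293 | 0.145 | 0.086 |
| 0.50 | 0.50 | 0 | 0 | 0 |

As $\lambda\to1$, self-control withstands twice as much damage as the best constant threshold, and inhibition carried by the synapses withstands four times as much. Each rule of (6) attains the optimum of its class as $\kappa\to0$, without being tuned to the location of the cuts. The uniform threshold, whose basin of attraction was the most robust under random dilution in [5], comes last in this comparison.

Theorem 1 also identifies the most favorable cut. A set $R$ attaining (19) contains at least $d^2N^2$ synapses, so $d\le\sqrt c$ when $cN^2$ synapses survive. Equality is approached by keeping all the synapses among $\sqrt c\,N$ neurons. Under optimal control, the capacity at connectivity $c$ therefore lies between $\max\bigl(1-\sqrt{2(1-c)},0\bigr)$ and $\sqrt c$, and both bounds are attained.

Finally, we note the scope of these results. The limit $a\to0$ is taken at fixed $\varepsilon$, and the errors in our estimates vanish only logarithmically in $a$. The table is therefore not a prediction for $a=0.1$, and we do not claim a square-root law at fixed $a$. The proofs of recall need a positive margin $\kappa$, however small, and they do not cover cuts chosen with knowledge of the patterns.
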